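# How Many Strangers Does a Free Rider Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear contextual bandit model of Jung, Kannan, and Lutz, an arm is a distribution over feature vectors in $\mathbb R^d$, and a player's reward is the inner product of a sampled feature vector with her fixed context. They showed that a free rider who knows everyone's context can achieve $O(1)$ regret by watching as few as $d$ other players. They also gave an example in which hiding the contexts forces $\Omega(\log T)$ regret. We ask whether this example is typical.

When there are at least $d$ arms, the answer changes at exactly $\binom{2d}{d-1}$ other players. With that many, a single policy that knows no contexts achieves $O(1)$ regret on an open dense set of instances, provided the others pull each arm $\gamma\ln t$ times for a suitable constant $\gamma$. With fewer, there is a nonempty set of instances, open in total variation, on which logarithmic regret is unavoidable however much the others explore. The lower bound rests on a local existence theorem for probability measures with finitely many prescribed projections. We also show that, for typical arms, a large enough crowd of UCB players suffices whatever their exploration parameter.

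## 1 Introduction

A diner who reads restaurant reviews sees where the reviewers went and how much they liked it. She does not see their tastes. Even if she knows that every rating is a weighted sum of a few underlying features, she does not know anyone's weights, or even what the features are. Can she still leave the exploring to these strangers?

Jung, Kannan, and Lutz [10] introduced a model in which to ask this. Each arm has a distribution over feature vectors in $\mathbb R^d$, and each player has a fixed context. Their free rider writes her context as a linear combination of the others' contexts and applies the same combination to their sample means. This gives $O(1)$ regret if the others explore enough [10, Theorem 9], but it requires the coefficients. Without the contexts, she may be forced to incur $\Omega(\log T)$ regret [10, Theorem 10].

The example behind that lower bound is one-dimensional, and its hard instance has a best arm that always pays exactly $0$. If the $0$ is moved slightly, the obstruction disappears. So we ask whether hidden contexts prevent free riding on typical instances, or only on exceptional ones.

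The free rider has one source of information about her own taste that costs her nothing, namely the distribution of rewards from her best arm. Because the feature vector is random, this distribution is a one-dimensional projection of the arm's feature distribution. The other players reveal further projections of the same distribution. She can therefore try to locate her context as one locates an unknown viewing direction in tomography.

Consider $d=2$. The mean rewards of two other players fix a coordinate system, and her own mean reward places her on a line. A third player reveals the covariance of her best arm, so her own variance places her on an ellipse. The line usually meets the ellipse twice, and the two points may prefer different arms. A fourth player reveals the third moments, which decide between the two points. We prove that this count is exact in every dimension, and that nothing else in the reward distributions can replace the last player.

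**Our results:** Let there be $k\ge d$ arms and $n-1$ players besides the free rider.

- One policy, which knows no contexts, has $O(\log T)$ regret on every instance. It has $O(1)$ regret whenever the free information determines her best arm and the others satisfy a sample count condition of the kind used in [10] (Theorem 5).

- If $n-1\ge\binom{2d}{d-1}$, the free information determines her best arm on an open dense set of instances (Theorem 9). For $d=1,\dots,5$ this threshold is $1,4,15,56,210$, and it grows like $4^d/\sqrt{\pi d}$.

- If $n-1<\binom{2d}{d-1}$, there is a nonempty open set of instances on which $\Omega(\log T)$ regret is unavoidable for any policy that learns on all instances (Theorems 6 and 13).

- If $n-1<\binom{2d-1}{d}$, the same lower bound holds next to every nondegenerate tie between best arms, when the arms have positive densities (Theorem 14).

- For typical arms and every $\alpha>0$, a large enough random crowd of $\alpha$-UCB players gives her $O(1)$ regret (Theorem 10).

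- If the feature distributions have finite support, $d+1$ other players typically suffice (Theorem 15).

These results concern information. We make no claim that the policy is computationally efficient.

**Related work:** The closest results are the two theorems of [10] described above. Hao, Lattimore, and Szepesvári [9] obtain bounded regret in linear contextual bandits with known, sufficiently diverse features. Kang and Kumar [11] replace knowledge of the features with an oracle that expresses one user as a linear combination of others. We determine when the rewards themselves can do the work of such an oracle. Work on clustered bandits, such as [6], also learns unknown relations among users, with regret bounds that grow with the horizon. Random feature vectors are called parameter noise in single-player linear bandits [5, 13].

The principle that bounded regret depends on the absence of an indistinguishable alternative comes from structured bandits [8, 12]. So does the design that exploits when a test succeeds and explores otherwise [3, 4]. Section 3 adapts these ideas. The main contribution is to determine when such alternatives exist.

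The use of moments to recover unknown viewing directions is due to Goncharov [7] and to Basu and Bresler [1]. See also [15] on unobserved random directions and [2] on recovering moments from projections. Our problem has a different unknown, a single vector of unknown direction and length. Moreover, our lower bound must match entire projections with a nonnegative measure, throughout a total variation ball. Its proof combines duality in the style of Strassen [19] with the study of sums of ridge functions, which Petersen, Smith, and Solmon [16] connected to the range of the Radon transform.

## 2 Preliminaries

### Hidden-Context Model

There are $k\ge2$ arms and $n\ge2$ players, and player 1 is the free rider. Let $B$ be the closed unit ball of $\mathbb R^d$. An *instance* $I=(\mathbf F,\mathbf x)$ consists of probability measures $F_1,\dots,F_k$ on $B$ and contexts $x_1,\dots,x_n\in B$. Write $\pi_zF$ for the law of $\langle\theta,z\rangle$ when $\theta\sim F$, and $\bar\theta_i$ for the mean of $F_i$.

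In each round every player pulls an arm. When player $p$ pulls arm $i$, she receives an independent reward with law $D_{p,i}=\pi_{x_p}F_i$ and mean $\mu_{p,i}=\langle\bar\theta_i,x_p\rangle$. We regard these rewards as read from $nk$ independent i.i.d. sequences, one for each pair $(p,i)$. Let $N^t_{p,i}$ be the number of such pulls in the first $t$ rounds. The free rider's regret is
$$R^T(I)=\sum_i\Delta_i\,\mathbb E[N^T_{1,i}],\qquad \Delta_i=\max_j\mu_{1,j}-\mu_{1,i}.$$

A policy may use $d$, $k$, $n$, private randomness, and all players' past actions and rewards. It may not use the contexts. Given the other players' policies, the free rider's policy is *sound* if for every instance $I$ there is an $\epsilon>0$ with $R^T(I)=O(T^{1-\epsilon})$. Lower bounds need some such condition, since always pulling arm 1 is optimal on some instances.

Unless we say otherwise, the topology on instances is given by the total variation norm $\|\cdot\|$ on feature distributions and the Euclidean norm on contexts. On densities this is the $L^1$ topology. We also use the *weak topology*, given by weak convergence of the $F_i$, in which the space of instances is compact and metrizable.

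For laws $D,D'$ on $[-1,1]$, the Wasserstein distance $W(D,D')$ is the $L^1$ distance between their distribution functions. Each map $I\mapsto D_{p,i}$ is continuous from the weak topology to $W$.

### Moment Forms

Let $H_r$ be the space of *forms* (homogeneous polynomials) of degree $r$ on $\mathbb R^d$. Its dimension is $h_r=\binom{r+d-1}{r}$, so
$$h_{d+1}=\binom{2d}{d-1},\qquad h_d=\binom{2d-1}{d}.$$
The $r$th *moment form* of arm $i$ is $M_{i,r}(z)=\int\langle\theta,z\rangle^r\,dF_i(\theta)$. This is the $r$th moment of $\pi_zF_i$.

Let $U$ be the uniform distribution on $B$. The Gram matrix of finitely many distinct monomials in $L^2(U)$ is invertible. Hence, for every $\ell$, the map
$$P\longmapsto\Big(z\mapsto\int\langle\theta,z\rangle^rP(\theta)\,dU(\theta)\Big)_{r=1}^{\ell}\tag{1}$$
is a linear bijection from the polynomials of degree at most $\ell$ with $\int P\,dU=0$ onto $H_1\times\dots\times H_\ell$.

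Nonzero vectors $z_1,\dots,z_m$ are in *general position* if, for every $r\ge1$, the evaluation map $H_r\to\mathbb R^m$ at these vectors has rank $\min\{m,h_r\}$. Rescaling the vectors preserves this property. When $d\ge2$, it implies that no two of them are parallel.

Tuples in general position form an open set of full measure. This is immediate for $d=1$. For $d\ge2$, surjectivity in one degree implies surjectivity in all higher degrees, by multiplying with a linear form that vanishes at no $z_p$. So only finitely many degrees matter. In each degree, full rank means that some minor is nonzero, and it can be attained by choosing the vectors one at a time.

### Tools from Other Sources

**Lemma 1** (Dvoretzky–Kiefer–Wolfowitz inequality [14]). *For $s$ i.i.d. real samples, the empirical and true distribution functions differ by more than $u$ in supremum norm with probability at most $2e^{-2su^2}$.*

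The next lemma is [13, Lemma 15.1 and Theorem 14.2], applied to the $n$ players viewed as one learner with $nk$ arms.

**Lemma 2.** *Fix all players' policies, and let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds under instances $I$ and $I'$. For every event $E$,*
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp\Big(-\sum_{p,i}\mathbb E_I[N^T_{p,i}]\,\mathrm{KL}(D_{p,i},D'_{p,i})\Big).$$

At step $t$, the policy *$\alpha$-UCB* pulls an arm maximizing its sample mean plus $\sqrt{\alpha\ln t/(2s)}$, where $s$ is the arm's sample count. Unsampled arms are pulled first.

**Lemma 3** ([10, Theorem 5], with $\eta=3$). *For every $\alpha>0$ there is a $t_0$ such that an $\alpha$-UCB player $p$ always has $N^{t-1}_{p,i}\ge\alpha\ln t/(18k^2)$ for all arms $i$ and all $t\ge t_0$.*

## 3 Regret Bounds from Twin Instances

Suppose that the free rider has a unique optimal arm $a$ in $I$. An instance $I'$ is a *twin* of $I$ if it agrees with $I$ on everything that she can sample for free:
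$$D'_{1,a}=D_{1,a},\qquad D'_{p,i}=D_{p,i}\quad\text{for all }p\ge2\text{ and all }i.$$

We call $I$ *transparent* if $a$ is her unique optimal arm in every twin. We call $I$ *opaque* if it has a twin in which $a$ is suboptimal for her and $\mathrm{KL}(D_{1,i},D'_{1,i})<\infty$ for all $i$. This section shows that transparent instances allow bounded regret and opaque instances do not.

Let $\mathcal A_a$ be the set of instances in which $a$ is not her unique optimal arm. This set is weakly compact. The *margin* $\sigma\ge0$ of $I$ is defined by
$$\sigma^2=\min\Big\{\sum_{p\ge2}\sum_iW(D_{p,i},D'_{p,i})^2\ :\ I'\in\mathcal A_a,\ D'_{1,a}=D_{1,a}\Big\}.\tag{2}$$
The feasible set is weakly compact. It is nonempty because we may replace every $F_i$ by $F_a$.

**Lemma 4.** *An instance with a unique optimal arm for the free rider is transparent if and only if $\sigma>0$. The set of transparent instances is weakly open, and hence open.*

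*Proof.* The first claim holds because the minimum in (2) is attained. For the second, let $I^j\to I$ weakly, where $I$ is transparent with optimal arm $a$. Then $a$ is uniquely optimal in $I^j$ for large $j$. If infinitely many $I^j$ had a twin in $\mathcal A_a$, a weak limit point of these twins would be a twin of $I$ in $\mathcal A_a$. ∎

Our policy tests in each round whether the data rule out every instance in $\mathcal A_a$, for some arm $a$. When they do not, it falls back on a private copy of UCB. The clock of that copy advances only when the copy is used. Let $\hat D^s_{p,i}$ be the empirical law of the first $s$ rewards in the sequence for $(p,i)$.

> **CertifyOrUCB**, round $t$.
>
> 1. Set $s_{p,i}=\min\{N^{t-1}_{p,i},\lceil\ln^2t\rceil\}$ for all players $p$ and arms $i$.
> 2. For an instance $I'$, let $L_t(I')=\sum_{p,i}s_{p,i}\,W(\hat D^{s_{p,i}}_{p,i},D'_{p,i})^2$, omitting terms with $s_{p,i}=0$.
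> 3. Call arm $a$ *certified* if $\min_{I'\in\mathcal A_a}L_t(I')>12\ln t$.
> 4. If some arm is certified, pull the first such arm. Otherwise, take the next step of a copy of 12-UCB that sees and counts only the rounds given to it.

**Theorem 5.** *CertifyOrUCB has regret $O(\log T)$ on every instance, whatever the other players do. Suppose further that the instance is transparent with margin $\sigma$, and that for some $\gamma>48/\sigma^2$ and $\epsilon>0$,*
$$\Pr(N^{t-1}_{p,i}<\gamma\ln t)=O\big((\log t)^{-2-\epsilon}\big)\quad\text{for all }p\ge2\text{ and all }i.\tag{3}$$
*Then CertifyOrUCB has regret $O(1)$.*

By Lemma 3, the condition on the others holds if they play $\alpha$-UCB with $\alpha>864k^2/\sigma^2$.

*Proof.* Let $I$ be the true instance. We first bound the number of false certificates. Let $X=sW(\hat D^s_{p,i},D_{p,i})^2$. Since $W$ is at most twice the supremum distance, Lemma 1 gives $\Pr(X>z)\le2e^{-z/2}$. Therefore
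$$\mathbb E\,e^{X/4}\le1+\int_0^\infty\tfrac14e^{z/4}\cdot2e^{-z/2}\,dz=3.$$

Let $E_t$ be the event that $\sum_{p,i}s_{p,i}W(\hat D^{s_{p,i}}_{p,i},D_{p,i})^2\le12\ln t$ for every array $(s_{p,i})$ with entries in $\{0,\dots,\lceil\ln^2t\rceil\}$. Independence, Markov's inequality, and a union bound give
$$\Pr(E_t^c)\le\big(3\lceil\ln^2t\rceil+3\big)^{nk}\,t^{-3}=O(t^{-2}).$$
So the number $Z$ of rounds in which $E_t$ fails has finite mean. On $E_t$ we have $L_t(I)\le12\ln t$. No suboptimal arm $i$ is then certified, because $I\in\mathcal A_i$.

Next consider the copy of UCB. A round is given to it before that round's reward is drawn. Hence the rewards it receives from each arm form an i.i.d. sequence, which we extend by fresh samples if it is finite.

Call its step $\tau$ *faulty* if, for some arm and some $s\le\tau$, the mean of the first $s$ of these rewards is in error by more than $\sqrt{6\ln\tau/s}$. By Hoeffding's inequality this has probability at most $2k\tau^{-2}$, so the number $Y$ of faulty steps has finite mean. At any other step, a suboptimal arm $i$ with $s$ previous pulls can be chosen only if $s\le24\ln\tau/\Delta_i^2$.

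Let $S_T$ count the free rider's suboptimal pulls through round $T$, and let $V_T$ count the rounds given to UCB. We have shown that, for a constant $C$ depending on $I$,
$$S_T\le Y+Z+C+C\ln(1+V_T).\tag{4}$$
Since $V_T\le T$, this proves the first claim.

Now assume the further hypotheses, and let $a$ be the optimal arm. Fix $\gamma'<\gamma$ with $\gamma'\sigma^2>48$. By compactness and (2), there is a $\delta>0$ such that every $I'\in\mathcal A_a$ satisfies
$$W(D_{1,a},D'_{1,a})\ge\delta\qquad\text{or}\qquad\gamma'\sum_{p\ge2}\sum_iW(D_{p,i},D'_{p,i})^2>48.\tag{5}$$

Let epoch $j$ consist of the rounds $2^j\le t<2^{j+1}$. Consider three conditions:

1. $E_t$ holds throughout the epoch.
2. $N^{2^j-1}_{p,i}\ge\gamma j\ln2$ for all $p\ge2$ and all $i$.
3. $S_{2^j-1}\le2^{j-1}$.

They fail with probabilities $O(2^{-j})$, $O(j^{-2-\epsilon})$, and $O(j2^{-j})$, the last by Markov's inequality.

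If all three hold and $j$ is large, then throughout the epoch $s_{1,a}=\lceil\ln^2t\rceil$ and $s_{p,i}\ge\gamma'\ln t$ for $p\ge2$. By (5) and Minkowski's inequality, every $I'\in\mathcal A_a$ then satisfies
$$\sqrt{48\ln t}<\Big(\sum_{p,i}s_{p,i}W(D_{p,i},D'_{p,i})^2\Big)^{1/2}\le\sqrt{12\ln t}+\sqrt{L_t(I')}.$$
Thus $L_t(I')>12\ln t$, and $a$ is certified. So UCB is used in epoch $j$ with probability $O(j^{-2-\epsilon})$.

If $j$ is the last epoch in which UCB is used by round $T$, then $1+V_T\le2^{j+1}$. Hence
$$\mathbb E\ln(1+V_T)\le\ln2\sum_{j\ge0}(j+1)\Pr(\text{UCB is used in epoch }j)<\infty.$$
This bound does not depend on $T$, so (4) completes the proof. ∎

**Theorem 6.** *Fix any policies for the other players. On an opaque instance, every sound policy has regret $\Omega(\log T)$.*

*Proof.* Let $I$ be opaque with optimal arm $a$, and let $I'$ be a twin that witnesses this. Only the terms with $p=1$ and $i\ne a$ contribute to the sum in Lemma 2, so that sum is at most $CR^T(I)$ for some constant $C>0$. Taking $E=\{N^T_{1,a}<T/2\}$ gives
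$$R^T(I)+R^T(I')\ge cT\exp(-CR^T(I))$$
for some $c>0$. By soundness, the left side is $O(T^{1-\epsilon})$ for some $\epsilon>0$. Thus $CR^T(I)\ge\epsilon\ln T-O(1)$. ∎

## 4 Free Riding with Many Players

### Locating the Free Rider's Context

A twin may change every feature distribution and every context. The next lemma shows that, after a change of coordinates, it moves only the free rider's context, and only to a solution of certain moment equations.

**Lemma 7.** *Let the free rider have a unique optimal arm $a$ in $I$. Suppose that $\bar\theta_1,\dots,\bar\theta_k$ span $\mathbb R^d$ and that $x_2,\dots,x_n$ span $\mathbb R^d$. For every twin $I'$ there are a vector $y\in\mathbb R^d$ and a compactly supported probability measure $G$ such that*
$$\mu'_{1,i}=\langle\bar\theta_i,y\rangle\ \text{ for all }i,\qquad\pi_yG=\pi_{x_1}F_a,\qquad\pi_{x_p}G=\pi_{x_p}F_a\ \text{ for all }p\ge2.$$
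*If also $x_2,\dots,x_n$ are in general position and $n-1\ge h_\ell$, then*
$$M_{a,r}(y)=M_{a,r}(x_1)\qquad\text{for }r=1,\dots,\ell.\tag{6}$$

*Proof.* Let $X$ have rows $x_2,\dots,x_n$, let $\Theta$ have rows $\bar\theta_1,\dots,\bar\theta_k$, and define $X',\Theta'$ likewise for $I'$. The matrix of the other players' means is $X\Theta^\top=X'\Theta'^\top$, and it has rank $d$. So $X$ and $X'$ have the same $d$-dimensional column space.

It follows that $x'_p=Ax_p$ for all $p\ge2$ and some invertible $A$, and then that $A^\top\bar\theta'_i=\bar\theta_i$. Take $y=A^{-1}x'_1$, and let $G$ be the law of $A^\top\theta'$ for $\theta'\sim F'_a$. This proves the first claim.

For $r\le\ell$, the forms $\int\langle\theta,z\rangle^r\,dG$ and $M_{a,r}(z)$ agree at $x_2,\dots,x_n$. Since $n-1\ge h_r$, general position makes them equal. Evaluating at $y$ and using $\pi_yG=\pi_{x_1}F_a$ gives (6). ∎

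A dimension count of the kind used in embedding theorems [18] shows that $d+1$ of these equations typically have only one solution.

**Lemma 8.** *Fix $x\ne0$, and let $H=H_1\times\dots\times H_{d+1}$. For almost every $(M_1,\dots,M_{d+1})\in H$, the only $y\in\mathbb R^d$ with $M_r(y)=M_r(x)$ for all $r\le d+1$ is $y=x$.*

*Proof.* If $M_1(x)\ne0$, the only solution on the line $\mathbb Rx$ is $x$.

For $y\notin\mathbb Rx$, the functional $M\mapsto M(y)-M(x)$ is nonzero on each $H_r$. To see this, apply it to the $r$th power of a linear form that vanishes at $x$ but not at $y$. Therefore
$$(y,M_1,\dots,M_{d+1})\longmapsto\big(M_r(y)-M_r(x)\big)_{r=1}^{d+1}$$
is a submersion on $(\mathbb R^d\setminus\mathbb Rx)\times H$. Its zero set is empty or a manifold of dimension $\dim H-1$, so the projection of that set to $H$ has measure zero. ∎

**Theorem 9.** *Let $k\ge d$ and $n-1\ge\binom{2d}{d-1}$.*

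*(a) Fix $x_1\ne0$, and fix $x_2,\dots,x_n$ in general position. Every instance with these contexts is transparent unless its moment forms $(M_{i,r})_{i\le k,\,r\le d+1}$ lie in a certain Lebesgue null set.*

*(b) The transparent instances form an open dense set.*

*Proof.* Outside a null set, the $\bar\theta_i$ span $\mathbb R^d$, the means $\mu_{1,i}$ are distinct, and the forms of every arm satisfy the conclusion of Lemma 8 with $x=x_1$. For any twin, Lemma 7 with $\ell=d+1$ then gives $y=x_1$. So $\mu'_{1,i}=\mu_{1,i}$ for all $i$, which proves (a).

Openness is Lemma 4. For density, start from any instance and perturb the contexts so that (a) applies. Fix a small $\eta>0$, and replace each $F_i$ by
$$(1-\eta)F_i+\eta(1+P_i)U,$$
where $P_i$ is a polynomial of degree at most $d+1$ with $\int P_i\,dU=0$ and $\max_B|P_i|<1$. By (1), the resulting moment forms range over a nonempty open set as the $P_i$ vary. Some choice therefore avoids the null set. ∎

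The perturbation preserves the property of having a density, so (b) also holds within the space of instances with densities.

### Crowds with a Fixed Exploration Rate

As in [10], the constant $\gamma$ in Theorem 5 depends on the instance. A larger crowd can compensate for a small $\gamma$, because squared margins accumulate over disjoint groups of players.

**Theorem 10.** *Fix $x_1$ and feature distributions whose means span $\mathbb R^d$. Suppose that arm $a$ is the unique maximizer of $\langle\bar\theta_i,y\rangle$ for every $y\in\mathbb R^d$ with $\pi_yF_a=\pi_{x_1}F_a$. Draw $x_2,x_3,\dots$ independently from a distribution with a density on $B$.*

*Then, almost surely, the margin tends to infinity with $n$. Consequently, almost surely, for every $\alpha>0$ and all sufficiently large $n$, CertifyOrUCB has regret $O(1)$ when the others play $\alpha$-UCB.*

*Proof.* Compactly supported laws are determined by their moments. So $\pi_yF_a=\pi_{x_1}F_a$ if and only if $y$ is a zero of all the polynomials $M_{a,r}(\cdot)-M_{a,r}(x_1)$. By Hilbert's basis theorem, there is an $\ell\ge1$ such that the first $\ell$ of these polynomials have the same common zeros.

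Divide the other players into consecutive groups of size $h_\ell$. Let $\sigma_g$ be the margin of the instance that contains only player 1 and group $g$. Almost surely each group is in general position, so Lemmas 7 and 4 give $\sigma_g>0$. By (2), $\sigma_g$ is a fixed continuous function of the group's contexts. The $\sigma_g$ are therefore i.i.d. and positive, and $\sum_g\sigma_g^2=\infty$ almost surely.

Any $I'$ that is feasible in (2) restricts to a feasible instance for each group. Hence $\sigma^2$ is at least the sum of $\sigma_g^2$ over all complete groups. The last claim follows from Lemma 3 and Theorem 5. ∎

When $k\ge d$ and $x_1\neq0$, Lemma 8 shows that the hypotheses hold outside a null set of moment forms. Conversely, if some $y\in B$ violates the hypothesis on her best arm $a$, then replacing $x_1$ by $y$ shows that no crowd makes the instance transparent.

## 5 Free Riding with Few Players

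When $n-1<h_{d+1}$, Lemma 7 gives at most $d$ equations. This does not yet prove a lower bound. The free rider learns whole reward distributions, and their supports, atoms, or other features might exclude a false solution $y$. To rule this out, we construct a probability measure that has exactly the required projections.

### Measures with Prescribed Projections

Probability measures $\nu_1,\dots,\nu_n$ on $[-1,1]$ are *consistent* with vectors $v=(v_1,\dots,v_n)$ if, for every $r\ge1$, some $M\in H_r$ satisfies $\int t^r\,d\nu_p=M(v_p)$ for all $p$. These are the Helgason–Ludwig conditions of tomography. They are necessary for the $\nu_p$ to be the projections of one compactly supported measure. We show that they are locally sufficient, with no regularity assumption on the $\nu_p$.

Say that $F$ has a *positive density* if it has a Lebesgue density that is positive almost everywhere on $B$.

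**Theorem 11.** *Let $d\ge2$ and $\delta>0$. Let $F$ have a positive density, and let $u_1,\dots,u_n$ be unit vectors in general position. There is an $\epsilon>0$ with the following property. If $\nu$ is consistent with $v$, and*
$$|v_p-u_p|<\epsilon,\qquad\|\nu_p-\pi_{u_p}F\|<\epsilon\qquad\text{for all }p,$$
*then some probability measure $G$ on $(1+\delta)B$ has $\pi_{v_p}G=\nu_p$ for all $p$.*

*Proof.* For a tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of functions on $[-1,1]$, write
$$S_v\varphi(\theta)=\sum_p\varphi_p(\langle\theta,v_p\rangle),\qquad\nu(\varphi)=\sum_p\int\varphi_p\,d\nu_p.$$
Let $\mathcal Z_v$ be the space of tuples $\zeta$ of polynomials with $S_v\zeta\equiv0$. Comparing coefficients shows that $\mathcal Z_v$ is spanned by the tuples $(c_pt^r)_p$, for $r\ge0$, such that $\sum_pc_pM(v_p)=0$ for all $M\in H_r$. This has two consequences.

- (i) If $\nu$ is consistent with $v$, then $\nu(\zeta)=0$ for all $\zeta\in\mathcal Z_v$.
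- (ii) If $v^j\to u$, then every $\zeta\in\mathcal Z_u$ is a uniform limit on $[-1,1]$ of tuples $\zeta^j\in\mathcal Z_{v^j}$. Indeed, $\zeta$ involves finitely many degrees. In each of them the evaluation matrix has constant rank near $u$, so its left kernel varies continuously.

Suppose that the theorem fails. Then there are consistent pairs $(\nu^j,v^j)$ that admit no $G$, with $v^j\to u$ and $\|\nu^j_p-\pi_{u_p}F\|\to0$. Let
$$K_j=\{\theta\in(1+\delta)B:\ |\langle\theta,v^j_p\rangle|\le1\text{ for all }p\}.$$

*Step 1: bounded separating functions.* The tuples of projections of probability measures on $K_j$ form a convex, weak\* compact set that does not contain $\nu^j$. By the Hahn–Banach theorem, after subtracting a constant, there is a continuous tuple $\varphi^j$ with
$$S_{v^j}\varphi^j\ge0\ \text{ on }K_j,\qquad\nu^j(\varphi^j)<0.\tag{7}$$
Define
$$\lambda_j(\varphi)=\inf\{b\ge0:\ \text{some }\zeta\in\mathcal Z_{v^j}\text{ has }\varphi_p-\zeta_p\ge-b\text{ on }[-1,1]\text{ for all }p\}.$$
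By (i), $\nu^j(\varphi^j)\ge-n\lambda_j(\varphi^j)$, so $\lambda_j(\varphi^j)>0$. Rescale so that $\lambda_j(\varphi^j)=1$. Then subtract an element of $\mathcal Z_{v^j}$ so that $\varphi^j_p\ge-2$ for all $p$. Both operations preserve (7).

Now replace each $\varphi^j_p$ by $\min\{\varphi^j_p,2n\}$. At any point where a term of $S_{v^j}\varphi^j$ is truncated, the sum is at least $2n-2(n-1)>0$. Truncation cannot increase $\nu^j(\varphi^j)$ or decrease $\lambda_j(\varphi^j)$. We may therefore assume (7) together with
$$-2\le\varphi^j_p\le2n,\qquad\lambda_j(\varphi^j)\ge1.\tag{8}$$

*Step 2: the limit lies in $\mathcal Z_u$.* Pass to a subsequence along which each $\varphi^j_p$ converges weak\* in $L^\infty[-1,1]$, say to $\varphi_p$.

Let $g\ge0$ be continuous with compact support in the interior of $B$. For large $j$, its support lies in $K_j$. The density of the projection of $g\,d\theta$ along $v^j_p$ converges in $L^1$ to that of its projection along $u_p$. Hence
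$$\int g\,S_u\varphi\,d\theta=\lim_j\int g\,S_{v^j}\varphi^j\,d\theta\ge0,$$
so $S_u\varphi\ge0$ almost everywhere on $B$.

On the other hand, each $\pi_{u_p}F$ has a density, and the $\varphi^j_p$ are uniformly bounded. Therefore
$$\int S_u\varphi\,dF=\lim_j\sum_p\int\varphi^j_p\,d(\pi_{u_p}F)=\lim_j\nu^j(\varphi^j)\le0.$$
Since $F$ has a positive density, $S_u\varphi=0$ almost everywhere on $B$.

No two of the $u_p$ are parallel, so we can choose unit vectors $w_p\perp u_p$ with $\langle w_p,u_q\rangle\ne0$ for all $q\ne p$. Apply $\prod_{q\ne p}\partial_{w_q}$ to $S_u\varphi$, in the sense of distributions on the interior of $B$. This annihilates every term except the $p$th, and it leaves a nonzero multiple of $\varphi_p^{(n-1)}(\langle\theta,u_p\rangle)$. So $\varphi_p^{(n-1)}=0$ on $(-1,1)$. Each $\varphi_p$ thus agrees almost everywhere with a polynomial, and $\varphi\in\mathcal Z_u$.

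*Step 3: from weak convergence to a uniform lower bound.* By (ii), choose $\zeta^j\in\mathcal Z_{v^j}$ converging uniformly to $\varphi$, and put $\psi^j=\varphi^j-\zeta^j$. Then $S_{v^j}\psi^j\ge0$ on $K_j$. The $\psi^j_p$ are uniformly bounded and tend weak\* to $0$. Their primitives from $-1$ are uniformly Lipschitz and tend to $0$ pointwise, hence uniformly. Thus
$$\omega_j:=\max_p\sup_{-1\le b<c\le1}\Big|\int_b^c\psi^j_p(t)\,dt\Big|\longrightarrow0.$$

Choose $w^j_p\perp v^j_p$ with $w^j_p\to w_p$. Fix $\beta>0$ smaller than both $\delta$ and $1-\max_{p\ne q}|\langle u_p,u_q\rangle|$. For all large $j$, the set $K_j$ contains all the points
$$\theta=t\,\frac{v^j_p}{|v^j_p|^2}+s\,w^j_p,\qquad|t|\le1,\quad0\le s\le\beta,$$
and each of them has $\langle\theta,v^j_p\rangle=t$. Averaging the inequality $S_{v^j}\psi^j(\theta)\ge0$ over $s\in[0,\beta]$ gives
$$\psi^j_p(t)\ge-\sum_{q\ne p}\frac{\omega_j}{\beta\,|\langle w^j_p,v^j_q\rangle|}\qquad\text{for all }t\in[-1,1].$$
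The right side tends to $0$. So $\lambda_j(\varphi^j)\to0$, contradicting (8). ∎

### Open Sets of Opaque Instances

We can now turn a false solution of the moment equations into a twin. The next lemma is a local converse to Lemma 7.

**Lemma 12.** *Let $d\ge2$, $\ell\ge1$, and $n-1<h_{\ell+1}$. Let $I^\circ$ be an instance whose arms have positive densities and whose contexts have norm less than $1$. Let $y^\circ$ satisfy*
$$|y^\circ|=|x^\circ_1|,\qquad\pi_{y^\circ}F^\circ_1=\pi_{x^\circ_1}F^\circ_1,$$
*with $y^\circ,x^\circ_2,\dots,x^\circ_n$ in general position. Then $(I^\circ,y^\circ)$ has an open neighborhood $\mathcal N$ such that $I$ is opaque whenever $(I,y)\in\mathcal N$ and the following hold:*

1. *Arm 1 is the free rider's unique optimal arm in $I$.*
2. *$M_{1,r}(y)=M_{1,r}(x_1)$ for $r=1,\dots,\ell$.*
3. *$\langle\bar\theta_i,y\rangle>\langle\bar\theta_1,y\rangle$ for some $i$.*

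*Proof.* For $(I,y)$ near $(I^\circ,y^\circ)$, put
$$e=x_1/|x_1|,\qquad v_1=y/|x_1|,\qquad v_p=x_p/|x_p|\quad(p\ge2).$$
At $(I^\circ,y^\circ)$, the $v_p$ are unit vectors $u_p$ in general position. Fix $\delta\in(0,1/4)$ with $(1+\delta)|x_p^\circ|<1$ for all $p$. Take an $\epsilon$ for which Theorem 11 applies to each of $F^\circ_1,\dots,F^\circ_k$. We choose $\mathcal N$ small enough that $v$ is in general position, $|v_p-u_p|<\epsilon$ for all $p$, and $(1+\delta)y$ and all $(1+\delta)x_p$ lie in $B$.

For each arm $i$ we define target projections $\nu_{p,i}$. Set
$$\nu_{p,i}=\pi_{v_p}F_i\quad(p\ge2),\qquad\nu_{1,1}=\pi_eF_1.$$
Projection does not increase total variation distance. Also, rotations act continuously on $L^1$, so $z\mapsto\pi_zF_i^\circ$ is continuous in total variation on the unit sphere. Using the hypothesis on $y^\circ$ for $\nu_{1,1}$, we can shrink $\mathcal N$ so that each of these targets is within $\epsilon$ of $\pi_{u_p}F^\circ_i$.

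For $i\ge2$, let $\rho_i=\pi_{u_1}F^\circ_i$, and set
$$\nu_{1,i}=\eta\,\pi_eF_i+(1-\eta)(1+q_i)\rho_i.$$
Here $q_i$ is the polynomial of degree at most $\ell$ for which $\nu_{1,i}$ has total mass $1$ and $r$th moment $M_{i,r}(v_1)$ for $r=1,\dots,\ell$. It exists and is unique because the Gram matrix of $1,t,\dots,t^\ell$ in $L^2(\rho_i)$ is invertible.

The polynomial $q_i$ depends continuously on $(\eta,I,y)$ and vanishes at $(0,I^\circ,y^\circ)$. We can therefore fix a small $\eta>0$ and shrink $\mathcal N$ so that $1+q_i\ge0$ on $[-1,1]$ and $\|\nu_{1,i}-\rho_i\|<\epsilon$.

For each $i$, the targets are consistent with $v$. For $r\le\ell$, the $r$th moment of $\nu_{p,i}$ is $M_{i,r}(v_p)$; in the case $p=i=1$, this is condition 2. For $r>\ell$ we have $n\le h_r$, so any $n$ numbers are the values at $v$ of a form in $H_r$.

Theorem 11 now gives measures $G_i$ on $(1+\delta)B$ with $\pi_{v_p}G_i=\nu_{p,i}$. Let $F'_i$ be the law of $\theta/(1+\delta)$ for $\theta\sim G_i$, and let
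$$x'_1=(1+\delta)y,\qquad x'_p=(1+\delta)x_p\quad(p\ge2).$$
In the resulting instance $I'$, the law $D'_{p,i}$ is $\nu_{p,i}$ dilated by $|x_p|$. So $I'$ is a twin of $I$.

For $i\ge2$ we have $D'_{1,i}\ge\eta D_{1,i}$ as measures, so $\mathrm{KL}(D_{1,i},D'_{1,i})\le\ln(1/\eta)$. Finally, $\mu'_{1,i}=|x_1|M_{i,1}(v_1)=\langle\bar\theta_i,y\rangle$ for all $i$. By condition 3, arm 1 is suboptimal in $I'$. ∎

The next theorem shows that the number of players in Theorem 9 cannot be reduced.

**Theorem 13.** *Let $d\ge2$ and $n-1<\binom{2d}{d-1}$. Let $x_1,\dots,x_n$ be any contexts in general position with norms less than $1$. There are feature distributions $\mathbf F$ with positive densities such that every instance in a neighborhood of $(\mathbf F,\mathbf x)$ is opaque. On each of these instances, every sound policy has regret $\Omega(\log T)$.*

*Proof.* Choose $y^\circ$ with $|y^\circ|=|x_1|$ that is not parallel to $x_1$, and so close to $x_1$ that $y^\circ,x_2,\dots,x_n$ are in general position. Let $I^\circ$ have contexts $\mathbf x$ and all feature distributions equal to $U$. Lemma 12 applies with $\ell=d$ and gives a neighborhood $\mathcal N$. We perturb $I^\circ$ so that $y^\circ$ becomes a nondegenerate solution of the moment equations.

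Let $w_3,\dots,w_d$ be a basis of the orthogonal complement of $\operatorname{span}\{x_1,y^\circ\}$. Define forms
$$Q_1(z)=\langle z,x_1+y^\circ\rangle,\qquad Q_2=0,\qquad Q_r(z)=\langle z,w_r\rangle\langle z,y^\circ\rangle^{r-1}\quad(3\le r\le d).$$
Each satisfies $Q_r(y^\circ)=Q_r(x_1)$. Under the bijection (1), let $P$ correspond to $(Q_1,\dots,Q_d)$, and let $\tilde P$ correspond to the single linear form $\langle z,y^\circ-x_1\rangle$. Let $I^\tau$ have contexts $\mathbf x$ and
$$F_i=\big(1+\tau P+\tau(i-1)\tilde P\big)U.$$
Fix $\tau>0$ so small that these densities are positive and $(I^\tau,y^\circ)\in\mathcal N$.

In $I^\tau$ we have $\bar\theta_i-\bar\theta_1=\tau(i-1)(y^\circ-x_1)$. Since
$$\langle y^\circ-x_1,x_1\rangle<0<\langle y^\circ-x_1,y^\circ\rangle,$$
conditions 1 and 3 of Lemma 12 hold at $(I^\tau,y^\circ)$.

By the rotational symmetry of $U$, we have $M_{1,r}(z)=c_r|z|^r+\tau Q_r(z)$ for $r\le d$, where $c_r=0$ for odd $r$ and $c_2>0$. So condition 2 also holds.

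Now consider the gradients of these forms at $y^\circ$. Those of $M_{1,1}$ and $M_{1,2}$ are $\tau(x_1+y^\circ)$ and $2c_2y^\circ$, which span $\operatorname{span}\{x_1,y^\circ\}$. For $3\le r\le d$, the gradient of $M_{1,r}$ is $\tau|y^\circ|^{2r-2}w_r$ plus a multiple of $y^\circ$. The $d$ gradients are therefore linearly independent.

The coefficients of the equations in condition 2 depend continuously on the instance. By the implicit function theorem, those equations have a solution $y(I)$ for every $I$ near $I^\tau$, and $y(I)\to y^\circ$ as $I\to I^\tau$. Conditions 1 and 3 and membership in $\mathcal N$ are open conditions. Hence every $I$ near $I^\tau$ is opaque, and Theorem 6 gives the regret bound. ∎

The upper bounds do not use the free rider's own context, and a rescaled version of this lower bound holds even if she knows it. In the construction, take all $|x_p|<1/4$, and shrink the neighborhood so that $3/4<|y|/|x_1|<5/4$. In $I$, halve the features and double the contexts. In its twin, divide the features and multiply the contexts by $2|x_1|/|x'_1|>1$, and then rotate both so that player 1's context is $2x_1$.

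Both are valid instances with unchanged reward laws, and they now give her the same context. The proof of Theorem 6 therefore applies on a set that is open among instances with features in $\frac12B$.

The feature distributions in Theorem 13 are nearly uniform. With somewhat fewer players, though still exponentially many, no approximate symmetry is needed.

**Theorem 14.** *Let $d\ge2$ and $n-1<\binom{2d-1}{d}$. Let $I^\circ$ be any instance with positive densities and with contexts in general position of norm less than $1$. Suppose that in $I^\circ$, arms 1 and 2 are both optimal for the free rider and the vectors*
$$\nabla M_{1,1}(x_1),\ \dots,\ \nabla M_{1,d-1}(x_1),\ \bar\theta_2-\bar\theta_1$$
*are linearly independent. Then every instance near $I^\circ$ in which arm 1 is her unique optimal arm is opaque.*

*Proof.* Apply Lemma 12 with $\ell=d-1$ and $y^\circ=x^\circ_1$. Consider the $d$ equations
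$$M_{1,r}(y)=M_{1,r}(x_1)\quad(r\le d-1),\qquad\langle\bar\theta_2-\bar\theta_1,y\rangle=\kappa.$$
At $(I,\kappa)=(I^\circ,0)$ they have the solution $y^\circ$, with invertible Jacobian. For all $(I,\kappa)$ near $(I^\circ,0)$, the implicit function theorem gives a solution $y$ with $(I,y)\in\mathcal N$. Any small $\kappa>0$ then gives conditions 2 and 3. ∎

### Finitely Supported Features

Theorem 11 needs a hypothesis on $F$, because a finitely supported measure is determined by finitely many projections [17]. In that case the free rider can match atoms instead of moments.

**Theorem 15.** *Let $k\ge d$, $n-1\ge d+1$, and $x_1\ne0$. Suppose that any $d$ of $x_2,\dots,x_{d+2}$ are linearly independent. For each arm, fix a finite list of at least $d$ distinct positive weights summing to $1$. For almost every placement in $B$ of atoms with these weights, the instance is transparent.*

*Proof.* For almost every placement, the $\bar\theta_i$ span $\mathbb R^d$ and the free rider has a unique optimal arm $a$. We may also assume that the atoms $b_1,\dots,b_s$ of $F_a$ span $\mathbb R^d$, and that they have distinct projections along $x_1$ and along $x_2$. Given a twin, take $G$ and $y$ from Lemma 7.

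Write $\sum_{p=2}^{d+2}c_px_p=0$ with all $c_p\ne0$. For each $\theta$ in the support of $G$, there are indices $l_p$ with $\langle\theta,x_p\rangle=\langle b_{l_p},x_p\rangle$, and so
$$\sum_{p=2}^{d+2}c_p\langle b_{l_p},x_p\rangle=0.$$
Unless all the $l_p$ are equal, this is a nontrivial linear equation in the atoms. Almost every placement violates all of these finitely many equations. So $G$ is supported on the atoms of $F_a$, and projecting along $x_2$ shows that $G=F_a$.

Thus $\pi_yF_a=\pi_{x_1}F_a$, a law with $s$ atoms of distinct weights. Matching the weights gives $\langle b_l,y\rangle=\langle b_l,x_1\rangle$ for every $l$. Hence $y=x_1$, and the twin gives her the same mean rewards. ∎

In particular, the choice of topology matters. In the weak topology, which regards a density as close to its discretizations, transparent instances are already dense when $n-1\ge d+1$.

## 6 Conclusion

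With at least $d$ arms, the transparent instances are dense in total variation if and only if the free rider can watch at least $\binom{2d}{d-1}$ other players. Hiding the contexts thus raises the number of players she needs from $d$ to $\binom{2d}{d-1}$. Once the crowd reaches that size and explores enough, hiding the contexts stops her only on exceptional instances.

Several questions remain. With fewer than $d$ arms, the mean rewards no longer determine the other players' contexts up to a linear map. Theorem 13 still holds in that case, but we do not know whether it is tight. It is also open whether an efficient policy can achieve the guarantee of Theorem 5. Finally, a free rider who knew that the features were independent in some basis might need only polynomially many strangers.
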